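# Sharp Thresholds for Converting Length-Biased Data into Unbiased Data over Hölder Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Length-, area- and volume-biased data have density proportional to $y^df(y)$, with $d=1,2,3$. We determine how many independent observations from $f$ can be produced from $n$ biased ones with vanishing total variation error, uniformly over densities with bounded $d$th moment and bounded Hölder norm of order $\beta$ on $[0,1]$. The threshold is found for every integer $d\ge1$ and every $\beta>0$. For length bias it is $n^{(\beta+1)/(\beta+2)}$ when $\beta\le2$, and $(n\log n)^{3/4}$ for all $\beta>2$. If $f(0)$ is also bounded away from zero, the length-biased threshold rises to $n^{(2\beta+1)/(2\beta+2)}$, and we find the exact order of the error for outputs of size at least $\sqrt{n\log n}$. Every Berry-Esseen bound for unbiased data applies to the converted sample, with the conversion error added.

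**Keywords:** Berry-Esseen theorem; Kernel estimator; Le Cam deficiency; Length-biased; Rejection sampling.

## Introduction

In many studies the chance of observing a unit grows with its size. A cross-sectional survey of patients favours long durations of disease, a line transect favours wide objects, and a random point favours particles of large volume. Small units are then nearly absent from the sample, and methods designed for unbiased data have to be rebuilt one at a time.

Such samples were studied by Wicksell [24], Cox [9] and Vardi [22]. Kernel density estimators were introduced by Bhattacharyya et al. [4] and Jones [11], and bandwidth selection was treated by Borrajo et al. [6]. Asghari et al. [1] sought a length-biased counterpart of the Berry-Esseen bound of Parzen [18], and gave the rate $n^{-1/6}$ up to a logarithm. The origin is the obstacle in their work. Their studentized bound for the estimator of Jones assumes that there is no mass near zero (Assumption H), and their bound for the other estimator excludes points near zero. This suggests a more basic question. Can a biased sample be turned into an unbiased one, so that all the classical results apply at once, and how much of the sample does the origin cost?

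The natural measure for this question is the deficiency of Le Cam [13]. Bayarri and DeGroot [3] compared weighted and unweighted experiments in parametric families. Efromovich [10] found equivalent sample sizes for integrated squared error, for weights bounded away from zero. Rejection sampling [23] removes the bias when the inverse weight is bounded. For unbounded ratios, Block and Polyanskiy [5] studied the best way to select one approximately correct observation; see also Shin et al. [21]. Deficiencies between other models were studied by Ray and Schmidt-Hieber [20], Axelrod et al. [2] and Lou et al. [15]. Small densities are allowed in [20], under a flatness condition when the smoothness exceeds two. We know of no published determination of the threshold for length-biased sampling from Hölder classes.

The purpose of this paper is to find that threshold, without Assumption H and without positivity or flatness conditions. When $f(0)>0$, a method that only selects among length-biased observations cannot go beyond order $\sqrt n$. Smoothness allows more, because the missing small observations can be synthesized. The gain stops at $(n\log n)^{3/4}$, however smooth the class is. The barrier comes from densities that vanish quadratically at the origin, and it disappears when $f(0)$ is bounded below.

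The next section fixes the notation. The theorems and their specialization to length, area and volume follow in the results section. After a short conclusion, the last section contains the proofs.

## Preliminaries

Fix an integer $d\ge1$. We observe i.i.d. variables $Y_1,\dots,Y_n$ with distribution function $G$ and density
$$g(y)=\frac{y^df(y)}{\mu},\quad y>0,\qquad \mu=\int_0^\infty y^df(y)\,dy .$$
For $\beta>0$ let $\ell=\lceil\beta\rceil-1$ and
$$\|f\|_\beta=\max_{0\le j\le\ell}\sup_{[0,1]}|f^{(j)}|+\sup_{0\le x<y\le1}\frac{|f^{(\ell)}(y)-f^{(\ell)}(x)|}{(y-x)^{\beta-\ell}} .$$
Fix $L>0$ and $M>1$. Let $\mathcal F$ be the class of densities on $(0,\infty)$ with $\|f\|_\beta\le L$ and $\mu\le M$. No smoothness is required on $(1,\infty)$. For $0<b<\min(1,L)$, put $\mathcal F_b=\{f\in\mathcal F:f(0)\ge b\}$.

Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$. A *conversion* is a Markov kernel $T$ that may depend on the class but not on $f$. The deficiency of $n$ biased observations with respect to $m$ unbiased ones is
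$$\delta(n,m)=\inf_T\sup_{f\in\mathcal F}\|Tg^{\otimes n}-f^{\otimes m}\| .$$
It is nondecreasing in $m$. The same quantity over $\mathcal F_b$ is denoted by $\delta_b(n,m)$.

We also consider a partial conversion that keeps the sample size. For $0<t\le1$ let $g^{(t)}$ be the density proportional to $\max(y,t)^df(y)$, and let
$$\Delta(n,t)=\inf_T\sup_{f\in\mathcal F}\|Tg^{\otimes n}-(g^{(t)})^{\otimes n}\| .$$
Under $g^{(t)}$ the inverse weights are at most $t^{-d}$. A bound on the inverse weights is what Assumption H supplies in [1].

To define the threshold, put
$$\beta_d=\max\Big\{2,\frac{d(d+2)}2\Big\},\qquad \phi(k)=\frac{(k+1)\beta}{k(2\beta+d+1-k)},\quad 0<k\le\beta .$$
Note that $\beta_d\ge d+1$ and $\phi(\beta)=(\beta+1)/(\beta+d+1)$. Let $S$ consist of $\beta$ and the integers $k$ with $2\le k<\beta$. Set
$$m_n^*=\begin{cases}n^{\rho},&\rho=\min_{k\in S}\phi(k),&\text{if }\beta\le\beta_d,\\[2pt](n\log n)^{\rho},&\rho=\dfrac{d+2}{2d+2},&\text{if }\beta>\beta_d.\end{cases}\tag{1}$$
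In both cases $\rho<1$.

## Results

### Main Theorems

Throughout, $n\to\infty$, and $m$ and $t$ may depend on $n$.

**Theorem 1.** *For every integer $d\ge1$ and every $\beta>0$:*

*i: $\delta(n,m)\to0$ if and only if $m=o(m_n^*)$.*

*ii: If $m/m_n^*\to\infty$, then $\delta(n,m)\to1$.*

**Theorem 2.** *For every integer $d\ge1$ and every $\beta>0$, $\Delta(n,t)\to0$ if and only if $nt^d=o(m_n^*)$. If $nt^d/m_n^*\to\infty$, then $\Delta(n,t)\to1$.*

**Remark 1.** Suppose that $f(0)>0$ and $m/n^{1/(d+1)}\to\infty$. Choose $z$ with $mz\to\infty$ and $nz^{d+1}\to0$. With probability tending to one, the unbiased sample has a point below $z$ and the biased sample has none. So every procedure that outputs only observed values has error tending to one. This includes rejection sampling and importance resampling.

**Theorem 3.** *Let $a_{n,m}=m^{1/2}(m/n)^{(2\beta+1)/(2d)}$. There are constants $c,C>0$ such that, for all large $n$ and all $m$ with $m^{d+1}\ge n(\log n)^d$,*
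$$c\min(1,a_{n,m})\le\delta_b(n,m)\le C\min(1,a_{n,m}).$$
*Consequently, for any sequence $m$, $\delta_b(n,m)\to0$ if and only if $m=o\big(n^{(2\beta+1)/(2\beta+d+1)}\big)$.*

A total variation bound applies to all statistics simultaneously. In the following case the conversion adds only an error of the classical Berry-Esseen order. Here $\Phi$ is the standard normal distribution function.

**Corollary 1.** *Let $d=1$, $\beta>1/2$ and $m=\lfloor n^{(2\beta+1)/(2\beta+3)}\rfloor$. There is a conversion with output $X^*$ such that, for all $f\in\mathcal F_b$ and all measurable real functions $\Psi$, which may depend on $f$,*
$$\sup_x|P(\Psi(X^*)\le x)-\Phi(x)|\le\sup_x|P(\Psi(X)\le x)-\Phi(x)|+Cm^{-1/2},$$
*where $X\sim f^{\otimes m}$.*

For length bias and $\beta\le1$, the constant can be found as well.

**Theorem 4.** *Let $d=1$ and $\beta\le1$. If $m/\log n\to\infty$ and $m=o(m_n^*)$, then*
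$$\delta(n,m)=(1+o(1))\,\frac{2^\beta LM^{\beta+1}}{\beta+2}\,\frac{m^{\beta+2}}{n^{\beta+1}} .$$

**Remark 2.** The conversion behind Theorem 4 is simple. Take $t$ slightly larger than $Mm/n$, and accept $Y_i$ with probability $\min(1,t/Y_i)$. If $Y_i$ is rejected and $Y_i<2t$, output its reflection $2t-Y_i$ instead.

### Length, area and volume bias

Table 1 evaluates (1) in the three physical cases. The last column describes the densities that give the lower bound.

**Table 1.** Thresholds over $\mathcal F$

| Bias | Smoothness | $m_n^*$ | Hardest $f$ near 0 |
|---|---|---|---|
| Length | $\beta\le2$ | $n^{(\beta+1)/(\beta+2)}$ | nearly zero |
| | $\beta>2$ | $(n\log n)^{3/4}$ | like $y^2$ |
| Area | $\beta\le2$ | $n^{(\beta+1)/(\beta+3)}$ | nearly zero |
| | $2<\beta\le4$ | $n^{3\beta/(4\beta+2)}$ | like $y^2$ |
| | $\beta>4$ | $(n\log n)^{2/3}$ | like $y^3$ |
| Volume | $\beta\le2$ | $n^{(\beta+1)/(\beta+4)}$ | nearly zero |
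| | $2<\beta\le7/2$ | $n^{3\beta/(4\beta+4)}$ | like $y^2$ |
| | $7/2<\beta\le15/2$ | $n^{4\beta/(6\beta+3)}$ | like $y^3$ |
| | $\beta>15/2$ | $(n\log n)^{5/8}$ | like $y^4$ |

The second row can be understood as follows. Add a small constant $a$ to $f(y)=y^2$ near zero. An unbiased sample detects the change through its points below $\sqrt a$, once $ma^{3/2}$ is large. A length-biased sample detects it only when $na^2\log(1/a)$ is large. The two requirements meet at $m\asymp(n\log n)^{3/4}$.

## Conclusion

Over Hölder classes with a bounded $d$th moment, the number of unbiased observations that can be extracted from a biased sample has the sharp threshold (1). Smoothness beyond $\beta_d$ changes this threshold only by a power of $\log n$. When $f(0)$ is bounded below, the exponent instead tends to one as $\beta$ grows. These thresholds are the price of transferring all procedures at once. A single task, such as estimating $f$ at a fixed positive point, may use the biased sample more efficiently. The conversions depend on the parameters of the class, and we have not determined the limit of $\delta(n,m)$ when $m/m_n^*$ tends to a positive constant.

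## Proofs

The positive constants $c$ and $C$ depend only on $d,\beta,L,M,b$, unless a subscript shows otherwise, and $n$ is large. Put $u=f/\mu$, so that $g=y^du$. Since $f\le L$ on $[0,1]$, we have $\mu\ge c$, and hence $\|u\|_\beta\le C$.

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p,q)=\int(p-q)^2/q$. We use the standard bounds
$$\|p^{\otimes n}-q^{\otimes n}\|^2\le nH^2(p,q)\le n\chi^2(p,q).\tag{2}$$
If $v,v'\ge0$ have integrals $a,a'$, then expanding the square and using $a(2a'-a)\le a'^2$ gives
$$\chi^2(v'/a',v/a)\le\frac a{a'^2}\int\frac{(v'-v)^2}{v}.\tag{3}$$
By the triangle inequality, any $f_1,f_2\in\mathcal F$ with biased densities $g_1,g_2$ satisfy
$$2\delta(n,m)\ge\|f_1^{\otimes m}-f_2^{\otimes m}\|-\|g_1^{\otimes n}-g_2^{\otimes n}\|,\tag{4}$$
and likewise for $\delta_b$ and $\mathcal F_b$. Finally, a binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$.

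The first lemma reduces conversion to estimation near zero. Supplying missing observations from an estimate is an idea used in [14], [16] and [2].

**Lemma 1.** *i: For any integrable estimator $\hat u\ge0$ on $(0,t)$,*
$$\Delta(n,t)\le\sup_{f\in\mathcal F}E\min\Big\{1,\Big(nt^d\int_0^t(\sqrt{\hat u}-\sqrt u)^2\Big)^{1/2}\Big\}.$$
*ii: If $nt^d\ge4Mm$, then $\delta(n,m)\le\Delta(n,t)+e^{-m/4}$.*

**Proof.** For $w\ge0$, let $Q_w$ be the law on $\{*\}\cup(0,t)$ proportional to a unit mass at $*$ plus $(t^d-y^d)w(y)\,dy$. Given the data, draw $Z_1,\dots,Z_n$ independently from $Q_{\hat u}$. Output $Y_i$ if $Z_i=*$, and $Z_i$ otherwise. With $Q_u$ in place of $Q_{\hat u}$, the outputs would be i.i.d. with density proportional to
$$g+(t^d-y^d)_+u=\max(y,t)^du .$$
Comparing the two joint laws of $(Y_i,Z_i)_{i\le n}$ bounds the error by $E\|Q_{\hat u}^{\otimes n}-Q_u^{\otimes n}\|$. In a Hilbert space, normalization is a contraction on vectors of norm at least one. Hence $H^2(Q_{\hat u},Q_u)\le t^d\int_0^t(\sqrt{\hat u}-\sqrt u)^2$, and (2) gives i.

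For ii, accept a draw $y$ from $g^{(t)}$ with probability $t^d/\max(y,t)^d$. Accepted values are i.i.d. from $f$. Their number is binomial with mean at least $nt^d/(M+1)\ge2m$. Output the first $m$ of them. □

**Lemma 2.** *i: If $\beta\le\beta_d$, the minimum in (1) is attained at $k=\beta$ or at an integer $k\in S$ with $k\le d$.*

*ii: If $\beta_d<\beta\le\beta_d+1$, then $\phi(k)>\phi(d+1)=\rho$ for every $k\in S\setminus\{d+1\}$.*

**Proof.** For integers $j\ge1$ with $j+1\le\beta$, clearing denominators shows that $\phi(j+1)-\phi(j)$ has the sign of $j^2+3j-d-2\beta$.

In case i with $d=1$, we have $S=\{\beta\}$. In case i with $d\ge2$, the sign is nonnegative for $j\ge d$.

In case ii the sign is negative for $j\le d$. It is positive for $j\ge d+1$, because $2\beta<(d+2)^2$. Also $\phi(\beta)>\rho$, because $\beta>d+1$. □

We now construct the estimator. Let $p_0,\dots,p_\ell$ be an orthonormal basis of the polynomials of degree at most $\ell$ in $L^2(1/2,1)$. Put
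$$K(x,y)=\sum_{j=0}^{\ell}p_j(x)p_j(y)\,1\{1/2<y\le1\},\qquad \hat u_h(x)=\frac1{nh}\sum_{i=1}^nY_i^{-d}K\Big(\frac xh,\frac{Y_i}h\Big).$$
This is an estimator of the type of Jones [11]. It extrapolates from $(h/2,h]$ towards zero.

Let $c_k=|u^{(k)}(0)|/k!$ for $0\le k\le\ell$, let $c_\beta=1$, and define
$$U(h)=\max_{k\in\{0,\dots,\ell,\beta\}}c_kh^k .$$
An index attaining the maximum is called *dominant at $h$*. By Taylor's formula, $u\le CU(h)$ on $[0,h]$ for $h\le1$. The kernel reproduces polynomials of degree $\ell$. Thus, for $0\le x\le h\le1$,
$$|E\hat u_h(x)-u(x)|\le Ch^\beta,\qquad \operatorname{Var}\hat u_h(x)\le\frac{CU(h)}{nh^{d+1}} .\tag{5}$$
The variance is bounded here through the second moment of a summand.

Let $q(h)=nh^{\beta+d+1}$, and let $h_0$ solve $q(h_0)=1$. The function $V(h)=U(h)/h^\beta$ is continuous, nonincreasing and at least one. So there is a unique $h_1\ge h_0$ with $V(h_1)=q(h_1)$, that is,
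$$U(h_1)=nh_1^{2\beta+d+1}.\tag{6}$$
Since $U\le C$ on $[0,1]$, $h_1\to0$ uniformly over $\mathcal F$.

The bandwidth $h_1$ depends on the local size of the density and must be estimated, as in [19]. Let $N(h)=\#\{i:Y_i\le h\}$. Let $\hat h$ be the largest point of the grid $\{2^jh_0:j\ge0\}\cap(0,1]$ with $N(h)\ge q(h)^2$. If there is none, put $\hat h=h_0$.

**Lemma 3.** *For all sufficiently large $A$ and all $f\in\mathcal F$, we have $P(h_1/A\le\hat h\le Ah_1)\ge1-C/A$.*

**Proof.** Let $P_u$ be the Taylor polynomial of $u$ of degree $\ell$ at zero. Since $u\ge0$, we have $u\ge|P_u|-Ch^\beta$ on $[0,h]$. Equivalence of norms on polynomials gives $\int_0^hy^d|P_u|\ge ch^{d+1}\max_{k\le\ell}c_kh^k$. Therefore
$$q(h)\{cV(h)-C\}\le EN(h)\le Cq(h)V(h).$$

For a grid point $h>Ah_1$ we have $V(h)\le q(h_1)$. Markov's inequality gives
$$P(N(h)\ge q(h)^2)\le Cq(h_1)/q(h)\le Ch_1/h .$$
The sum over these grid points is at most $C/A$.

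If $h_1/A\le h_0$, the lower bound on $\hat h$ is automatic. Otherwise take a grid point $h\in[h_1/A,2h_1/A)$. Then $q(h)\ge1$ and $V(h)\ge q(h_1)\ge Aq(h)/2$. For large $A$ this gives $EN(h)\ge cAq(h)^2\ge2q(h)^2$. By Chebyshev's inequality, $P(N(h)<q(h)^2)\le4/EN(h)\le C/A$. □

Suppose that an estimator $\tilde u$ has mean squared error at most $\sigma^2$ at each point of $[0,t]$. Since $(\sqrt a-\sqrt{a'})^2\le\min\{|a-a'|,(a-a')^2/a'\}$, its positive part satisfies
$$E\int_0^t(\sqrt{\tilde u_+}-\sqrt u)^2\le I(\sigma):=\int_0^t\min(\sigma,\sigma^2/u).\tag{7}$$
The next lemma controls $I(\sigma)$ wherever the zeros of $u$ lie. Put $\rho_k=\phi(\beta)$ for $k\in\{0,1,\beta\}$, and $\rho_k=\min\{\phi(\beta),\phi(k)\}$ for $2\le k\le\ell$.

**Lemma 4.** *There is a constant $\eta_0\in(0,1)$ with the following property. Let $k$ be dominant at $s\le1$, and let $t\le\eta_0s$.*

*i: If $k\le\ell$, $\kappa>1$ and $\kappa\ge k$, then $I(\sigma)\le C_\kappa\,s\sigma\{\sigma/U(s)\}^{1/\kappa}$.*

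*ii: If $W\ge1$ and $h_1/W\le s\le h_1$, then $I(Wh_1^\beta)\le CW^Cn^{-\rho_k}$.*

**Proof.** i: For $x\le\eta_0s$, Taylor's formula and dominance give
$$|u^{(k)}(x)-u^{(k)}(0)|\le C\sum_{j>k}c_jx^{j-k}\le Cc_k\sum_{j>k}\eta_0^{\,j-k},$$
where the sums include $j=\beta$. For small $\eta_0$ it follows that $|u^{(k)}|\ge k!\,c_k/2$ on $[0,t]$.

Let $\Lambda(z)$ be the Lebesgue measure of $\{x\in[0,t]:u(x)\le z\}$. For $k\ge1$ we use the classical sublevel set argument (see [8]). If $\Lambda(z)>0$, this set contains $k+1$ points with mutual distances at least $\Lambda(z)/k$. The divided difference of $u$ at these points equals $u^{(k)}(\xi)/k!$ for some $\xi\in[0,t]$. Its absolute value is at most $(k+1)z\{k/\Lambda(z)\}^k$. Hence
$$\Lambda(z)\le C(z/c_k)^{1/k}=Cs\{z/U(s)\}^{1/k}.$$
For $k=0$ we have $\Lambda(z)=0$ when $z<U(s)/2$. Since always $\Lambda(z)\le s$, both cases give $\Lambda(z)\le Cs\{z/U(s)\}^{1/\kappa}$. Part i now follows from
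$$I(\sigma)=\sigma^2\int_\sigma^\infty z^{-2}\Lambda(z)\,dz .$$

ii: We have $W^{-\beta}U(h_1)\le U(s)=c_ks^k\le Ch_1^k$. Together with (6), this gives
$$h_0\le h_1\le CWn^{-1/(2\beta+d+1-k)}.\tag{8}$$
If $k=\beta$, then $I(Wh_1^\beta)\le tWh_1^\beta\le Wh_1^{\beta+1}$, and (8) proves the claim. Otherwise part i and (6) give
$$I(Wh_1^\beta)\le C_\kappa W^Ch_1^{\beta+1}q(h_1)^{-1/\kappa}.$$
For $k\le1$ take $\kappa=1/\phi(\beta)$. Then $h_1^{\beta+1}q(h_1)^{-1/\kappa}=n^{-\phi(\beta)}$. For $k\ge2$ take $\kappa=k$. The function $h^{\beta+1}q(h)^{-1/k}$ is a multiple of a power of $h$. It equals $n^{-\phi(\beta)}$ at $h_0$ and $n^{-\phi(k)}$ at $n^{-1/(2\beta+d+1-k)}$. The claim follows from (8). □

**Proof of sufficiency in Theorems 1 and 2.** Suppose that $nt^d=o(m_n^*)$. We construct estimators $\tilde u_h$ such that, for each fixed $A$ and all large $n$,
$$E\int_0^t\big(\sqrt{(\tilde u_h)_+}-\sqrt u\big)^2\le C_A/m_n^*\quad\text{for all }f\in\mathcal F,\ h\in[h_1/A,Ah_1].\tag{9}$$

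*The case $\beta\le\beta_d$.* Take $\tilde u_h=\hat u_h$. Since $m_n^*\le n^{\phi(\beta)}=nh_0^d$, we have $t=o(h_0)$. By (5) and (6), the mean squared error on $[0,t]$ is at most $C_Ah_1^{2\beta}$. Now (7) and Lemma 4.ii with $s=h_1$ give (9).

*The case $\beta>\beta_d$.* Hölder classes are nested after enlarging $L$, and $m_n^*$ does not depend on $\beta$ in this range. So we may assume $\beta\le\beta_d+1$. By Lemma 2.ii, there is $\zeta>0$ with $\rho_k\ge\rho+\zeta$ for all $k\ne d+1$. For a small constant $\eta>0$ put
$$J=\lceil\eta\log_2n\rceil,\qquad \tilde u_h=\frac1J\sum_{j=0}^{J-1}\hat u_{2^{-j}h},\qquad h_2=n^{-2\eta}h_1 .$$
For large $n$, all the bandwidths $2^{-j}h$ lie in $[h_2,Ah_1]$. Also $(t/h_0)^d\le n^{-\zeta}\log n$, so $t=o(h_2)$ provided $2\eta d<\zeta$. The intervals $(2^{-j-1}h,2^{-j}h]$ are disjoint, so the second moments behind (5) add. On $[0,t]$ we get
$$|E\tilde u_h-u|\le\frac{C_Ah_1^\beta}J,\qquad \operatorname{Var}\tilde u_h\le\frac CJ\sup_{h_2\le s\le Ah_1}\frac{U(s)}{ns^{d+1}} .\tag{10}$$

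Suppose first that $k=d+1$ is dominant at both $h_2$ and $h_1$. It is then dominant between them, where $U(s)/(ns^{d+1})=c_k/n=h_1^{2\beta}$. By (10), the mean squared error is at most $\sigma^2=C_Ac_k/(nJ)$. Lemma 4.i with $s=h_1$ and $\kappa=k$ gives
$$I(\sigma)\le C\sigma^{1+1/k}c_k^{-1/k}\le C_A(nJ)^{-\rho}c_k^{(k-1)/(2k)}\le C_A/m_n^* .$$

Otherwise some $k\ne d+1$ is dominant at $h_1$ or at $h_2$. By (10) and (6), the root mean squared error is at most $Wh_1^\beta$, where $W=C_An^{\eta(d+1)}\ge n^{2\eta}$. Lemma 4.ii gives the bound $C_An^{C\eta-\rho-\zeta}$. This is at most $C_A/m_n^*$ if $\eta$ is small enough, independently of $A$. Thus (9) holds in all cases.

Apply Lemma 1.i with $\hat u=(\tilde u_{\hat h})_+$. The interval $[h_1/A,Ah_1]$ contains at most $2\log_2A+1$ grid points. Summing (9) over them and using Lemma 3, we obtain
$$\Delta(n,t)\le C/A+C_A(nt^d/m_n^*)^{1/2}.$$
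Letting $n\to\infty$ and then $A\to\infty$ gives $\Delta(n,t)\to0$.

If $m=o(m_n^*)$, monotonicity allows us to assume $m\to\infty$. Lemma 1.ii with $nt^d=4Mm$ then gives $\delta(n,m)\to0$. □

The lower bounds use the following family. Fix a density $r$ on $(1,\infty)$ with $\int y^dr=M$. Fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Given $p\ge0$ on $[0,1]$ with $\|p\|_\beta<L$ and $\int p<1$, put
$$f_0=p1_{(0,1]}+\Big(1-\int_0^1p\Big)r,\qquad f_\theta(y)\propto f_0(y)+\theta h^\beta\psi(y/h).$$
There is $\theta_0\in(0,1]$ such that $f_\theta\in\mathcal F$ for all $0\le\theta\le\theta_0$ and $0<h\le1$. Let $g_\theta$ be the corresponding biased density. By (3) and $0\le\psi\le1$,
$$\chi^2(g_{\theta_0},g_\theta)\le Ch^{2\beta}\int_0^h\frac{y^d\,dy}{p(y)+\theta h^\beta}.\tag{11}$$

**Proof of the remaining parts of Theorems 1 and 2.** We work along a subsequence on which $m/m_n^*$ is bounded away from zero. By monotonicity we may assume $m\le n$.

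If $\beta\le\beta_d$, choose $k$ as in Lemma 2.i. Otherwise let $k=d+1$. In both cases $\phi(k)=\rho$. Take $p(y)=\gamma(k+1)y^k$, where $\gamma>0$ is a small constant if $k<\beta$, and $\gamma=0$ if $k=\beta$. For fixed $\lambda>0$, define $h$ by
$$mh^{\beta(k+1)/k}=\lambda .$$

Fix $\theta\in(0,\theta_0]$. For large $n$, the integral in (11) is at most:

- $Ch^{d+1-k}$ if $k<\beta$ and $k\le d$;
- $C\log n$ if $k=d+1<\beta$;
- $h^{d+1-\beta}/\theta$ if $k=\beta$.

Since $h^{2\beta+d+1-k}=(\lambda/m)^{1/\rho}$, it follows that
$$n\chi^2(g_{\theta_0},g_\theta)\le C\Big(\frac{\lambda m_n^*}m\Big)^{1/\rho}\times\begin{cases}1,&k<\beta,\\1/\theta,&k=\beta,\end{cases}\tag{12}$$
with $C$ independent of $\lambda$ and $\theta$.

For $0<z\le1/2$, let $Z$ count the unbiased observations in $(0,zh^{\beta/k})$. Under $f_\theta^{\otimes m}$, $Z$ converges in law to a Poisson variable with mean $\lambda(\theta z+\gamma z^{k+1})$.

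Suppose that $m/m_n^*\to\infty$. Fix an integer $J$, distinct values $\theta_1,\dots,\theta_J\in(0,\theta_0]$, and $z=1/2$. The Poisson means are distinct multiples of $\lambda$. For large $\lambda$ there are therefore disjoint events $B_1,\dots,B_J$, determined by $Z$, with $\liminf f_{\theta_j}^{\otimes m}(B_j)\ge1-1/J$. By (12) and (2), the output laws of any conversion under the $\theta_j$ are within $o(1)$ of its output law under $\theta_0$. That law gives some $B_j$ probability at most $1/J$. Hence $\liminf\delta(n,m)\ge1-2/J$. As $J$ is arbitrary, Theorem 1.ii follows.

Next suppose that $m\ge\varepsilon m_n^*$ and $\delta(n,m)\to0$ along a subsequence. We use a second moment change of measure, as in [7]. Take conversions whose error tends to zero, and let $\varphi$ be the conditional probability, given the data, that the output has $Z\ge1$. The Cauchy-Schwarz inequality gives
$$(E_{\theta_0}\varphi)^2\le\exp\{n\chi^2(g_{\theta_0},g_\theta)\}\,E_\theta\varphi .$$
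Passing to the limit,
$$(1-e^{-\lambda\theta_0z})^2\le\lambda(\theta z+\gamma z^{k+1})\exp\{\limsup n\chi^2(g_{\theta_0},g_\theta)\}.\tag{13}$$

If $k<\beta$, take $\lambda=1$ and let $\theta\to0$. By (12) and (13), $z^2\le C_\varepsilon z^{k+1}$ for all small $z$. This is false, because $k\ge2$.

If $k=\beta$, take $z=1/2$ and $\theta=\lambda^{1/\rho}$. Then $\lambda^2\le C_\varepsilon\lambda^{1+1/\rho}$ for all small $\lambda$. This is false, because $\rho<1$.

Theorem 1 is proved. The lower bounds in Theorem 2 follow from Lemma 1.ii with $m=\lfloor nt^d/(4M)\rfloor$. □

In Lemma 1 the random error of $\hat u$ enters the bound. To obtain the exact order in Theorem 3, we sample from the *expectation* of the estimator instead. We use the following result of Nacu and Peres [17, Theorem 2 and Proposition 21].

**Lemma 5.** *Let $F$ be real analytic on a closed interval $D\subset(0,1)$, with values in $(0,1)$. There is an algorithm which, from independent tosses of a coin with unknown probability $p\in D$, produces one toss with probability exactly $F(p)$. The number of tosses that it uses has an exponential tail, uniformly in $p\in D$.*

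**Proof of Theorem 3.** *Upper bound.* We may assume $a_{n,m}\le1$, so that $m/n\to0$. Let $n'=\lfloor n/2\rfloor$, define $t$ by $n't^d=8Mm$, and let $h=Rt$ for a large constant $R$. Write $u_h=E\hat u_h$. Since $u(0)\ge b/M$, both $u$ and $u_h$ equal $u(0)(1+o(1))$ uniformly on $[0,h]$.

Among the last $n'$ observations, those not exceeding $h$ form a reserve. They are i.i.d. from the law $\pi$ of $Y$ given $Y\le h$. For the moment, extend the reserve to an infinite i.i.d. sequence. For $x\le t$ put
$$\xi_x(y)=\frac{h^dK(x/h,y/h)}{(d+1)y^d},\qquad \omega(x)=\int\xi_x\,d\pi=\frac{h^{d+1}u_h(x)}{(d+1)G(h)} .$$
Then $\omega(x)\in[1/2,3/2]$, and $|\xi_x|\le B$ for a constant $B\ge1$ independent of $R$.

Given a fresh reserve value $y$, toss a coin with probability $1/2+\xi_x(y)/(4B)$. Unconditionally, this is a toss with probability $1/2+\omega(x)/(4B)$. Apply Lemma 5 to $F(p)=2B(p-1/2)$ on $[1/2+1/(8B),\,1/2+3/(8B)]$. It produces a toss with probability exactly $\omega(x)/2$.

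For each $i\le n'$, perform one of the following two steps, each with probability $1/2$.

1. Output $Y_i$ with probability $\min\{1,(t/Y_i)^d\}$.
2. If $Y_i\le h$, propose $x$ from the subprobability density $2(d+1)h^{-d-1}(t^d-x^d)_+$, whose mass is $2dR^{-d-1}\le1$. If a point $x$ is proposed, output it with probability $\omega(x)/2$, using the reserve.

These trials are i.i.d. Each yields an output with subprobability density
$$\tfrac12\min(x,t)^du(x)+\tfrac12(t^d-x^d)_+u_h(x)=\frac{t^d}2\Big\{u(x)+\Big(1-\frac{x^d}{t^d}\Big)_+(u_h-u)(x)\Big\}.$$
The expression in braces is at least $u/2$. So the expected number of outputs is at least $2m$, and fewer than $m$ occur with probability at most $e^{-m/4}$. By (3) and (5), the normalized output density $\tilde f$ satisfies $\chi^2(\tilde f,f)\le Cth^{2\beta}$. Hence, by (2),
$$\|\tilde f^{\otimes m}-f^{\otimes m}\|\le C\sqrt{mt}\,h^\beta\le C_Ra_{n,m}.$$

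It remains to bound the probability that the actual reserve runs out. Its size is binomial with mean
$$\nu=n'G(h)\ge cR^{d+1}nt^{d+1}\ge cR^{d+1}\log n,$$
by the hypothesis on $m$. Let $D_i$ be the number of reserve values used in trial $i$. A proposal occurs with probability $dG(h)R^{-d-1}$. By Lemma 5, there is $\tau>0$, independent of $R$, with $Ee^{\tau D_i}\le1+CG(h)R^{-d-1}$. Therefore
$$P\Big(\sum_iD_i\ge\nu/2\Big)\le\exp(C\nu R^{-d-1}-\tau\nu/2).$$
The reserve has fewer than $\nu/2$ elements with probability at most $e^{-\nu/8}$. For large $R$, both probabilities are at most $n^{-\beta}$. So is $e^{-m/4}$, since $m\ge n^{1/(d+1)}$. The hypothesis on $m$ also gives $a_{n,m}\ge(m/n)^{\beta/d}\ge n^{-\beta}$. This proves the upper bound.

*Lower bound.* First let $a_{n,m}\le1$. Use the family $f_\theta$ with $p=b$ and $h=\eta(m/n)^{1/d}$, where $\eta$ is a small constant. Both $f_0$ and $f_{\theta_0}$ belong to $\mathcal F_b$. By (2) and (11),
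$$\|g_{\theta_0}^{\otimes n}-g_0^{\otimes n}\|\le C\eta^{d/2}\sqrt{mh}\,h^\beta .$$

The probabilities $\pi_0,\pi_1$ of $(0,h/2)$ under $f_0,f_{\theta_0}$ satisfy $\pi_0=bh/2$ and $\pi_1-\pi_0\ge ch^{\beta+1}$. Moreover $m\pi_0\to\infty$. Let $j=\lceil m\pi_0\rceil$. For $\pi_0\le x\le\pi_0+\sqrt{\pi_0/m}$, Stirling's formula gives
$$\frac{d}{dx}P\{\mathrm{Bin}(m,x)\ge j\}=mP\{\mathrm{Bin}(m-1,x)=j-1\}\ge c\sqrt{m/\pi_0}.$$
Since $\sqrt{mh}\,h^\beta\le1$, integration yields $\|f_{\theta_0}^{\otimes m}-f_0^{\otimes m}\|\ge c\sqrt{mh}\,h^\beta$, with $c$ independent of $\eta$. For small $\eta$, (4) gives $\delta_b(n,m)\ge c\,a_{n,m}$.

If $a_{n,m}>1$, use monotonicity and the value $m=\lfloor n^{(2\beta+1)/(2\beta+d+1)}\rfloor$. The last assertion of the theorem also follows by monotonicity, since $(2\beta+1)/(2\beta+d+1)>1/(d+1)$. □

**Proof of Corollary 1.** Since $\beta>1/2$, we have $m^2\ge n\log n$ for large $n$. Also $a_{n,m}=m^{\beta+1}n^{-\beta-1/2}\le m^{-1/2}$. Apply Theorem 3 to the events $\{\Psi\le x\}$. □

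**Proof of Theorem 4.** *Upper bound.* Use the rule of Remark 2 with $t=(1+\eta)Mm/n$, for fixed $\eta>0$. Rejected values have subdensity $(y-t)_+u(y)$. Each observation therefore yields an output with subdensity $(t/\mu)(f+w)$, where
$$w(x)=(1-x/t)_+\{f(2t-x)-f(x)\},\qquad \int|w|\le\epsilon:=\frac{2^\beta Lt^{\beta+1}}{\beta+2}.$$
The normalized output law is within $\epsilon/(1-\epsilon)$ of $f$. The number of outputs is binomial with mean at least $(1+\eta)(1-\epsilon)m$. Thus
$$\delta(n,m)\le\frac{m\epsilon}{1-\epsilon}+e^{-c_\eta m}.$$
The last term is negligible because $m/\log n\to\infty$. Letting $\eta\to0$ gives the upper bound.

*Lower bound.* Put $t=Mm/n$ and fix $0<L'<L$. We use the extremal function of the Korneichuk-Stechkin lemma [12],
$$v(y)=2^{\beta-1}L'\{t^\beta+\operatorname{sgn}(t-y)|t-y|^\beta\}\,1\{y\le2t\}.$$
We have $0\le v\le v(0)$. By concavity of $x^\beta$, its Hölder constant is at most $L'$. Hence the densities
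$$f_\pm\propto r+\{v(0)\pm v\}1_{(0,1]}$$
belong to $\mathcal F$ for large $n$.

Their unnormalized biased densities differ by $2yv\ge0$ and have mass at least $M$. So $\|g_+^{\otimes n}-g_-^{\otimes n}\|\le(2n/M)\int yv$. Since $mt^{\beta+1}\to0$, the probabilities that an unbiased sample meets $(0,2t)$ differ by $2m\int v+o(mt^{\beta+1})$. By (4),
$$\delta(n,m)\ge\frac mt\int_0^{2t}(t-y)v(y)\,dy-o(mt^{\beta+1})=\Big(\frac{2^\beta L'}{\beta+2}-o(1)\Big)mt^{\beta+1}.$$
Letting $L'\to L$ completes the proof. □
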